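\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\FM}{\mathcal{F}_M}
\newcommand{\eps}{\varepsilon}
\newcommand{\pn}[1]{\|#1\|_{\infty}}
\DeclareMathOperator{\dv}{div}

\title{Determination of steady Navier-Stokes flows from the velocity on cross sections meeting the wall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational data assimilation in hemodynamics adjusts the inflow of a vessel to velocities measured on cross sections. We study when such measurements determine the flow. For a smooth no-slip wall and a smooth force, we prove that a steady Navier-Stokes flow is determined in 2D by its velocity on one section transversal to the wall, and in 3D by its velocity on two sections that meet the wall at a common point, with three independent normals. This holds at every Reynolds number. The sections may be arbitrarily small, and no information on the pressure, the stress, the inflow or the outflow is used. In this setting one section is not always enough in 3D. Under an arbitrary a priori $H^1$ bound, a data error $\eps$ gives an interior error at most $C\exp(-c|\log\eps|^{1/2})$, which improves to $C\eps^{c/\log|\log\eps|}$ if the wall, the sections and the force are analytic. We deduce convergence rates for the optimal control problem constrained by the same bound. The uniqueness result extends to unsteady flows that are analytic in time.
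\end{abstract}

\textbf{AMS} 35Q30, 35R30, 35B60, 49J20, 76D05.

\section{Introduction}

A simulation of the blood flow in a piece of an artery needs an inflow profile, which is seldom known. Medical imaging supplies instead the velocity on a few slices of the vessel. A common strategy is to treat the inflow as a control and to fit it to these data \cite{DPV,GST,TGS}. Guerra, Sequeira and Tiago \cite{GST} analyzed this strategy for the system
\begin{equation}\label{ns}
\left\{\begin{array}{ll}
-\nu\Delta u+u\cdot\nabla u+\nabla p=f,\quad \dv u=0&\quad\mbox{in }\Omega,\\[1mm]
u=g&\quad\mbox{on }\Gamma_{in},\\
u=0&\quad\mbox{on }\Gamma_{wall},\\
\nu\partial_{\mathbf n}u-p\,\mathbf n=0&\quad\mbox{on }\Gamma_{out},
\end{array}\right.
\end{equation}
where $\Omega\subset\R^n$, $n=2,3$. Given measurements $u_d$ on a set $\Omega_{part}$, their problem $(P)$ is to minimize
\begin{equation}\label{cost}
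J(u,g)=\beta_1\int_{\Omega_{part}}|u-u_d|^2+\beta_2\int_{\Gamma_{in}}|g|^2+\beta_3\int_{\Gamma_{in}}|\nabla_sg|^2
\end{equation}
subject to \eqref{ns}. They obtained minimizers within a class of small inflows, in particular when $\Omega_{part}$ is a finite union of cross sections. In \cite{TGS} they tested the method numerically and asked whether it gains from additional sections.

The purpose of $(P)$ is to recover the real flow, including its wall shear stress. For that, the data have to determine the flow. The known unique continuation theorems for the Stokes and Navier-Stokes systems \cite{FL,LUW,BEG,BCD,CT}, and the numerical methods built on them, such as \cite{BH}, start from the velocity on an open set, or from the velocity \emph{and} the stress on a surface. The velocity on a section is only half of these Cauchy data. One can try to compute the other half by solving the equations in the region enclosed by the section and the outlet, or by two sections. This needs data on the whole boundary of that region. It also needs uniqueness for a nonlinear boundary value problem, which in general requires a smallness condition. We know of no earlier result free from these two restrictions.

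Here we show that neither is needed, because the sections touch the wall. Assume that the wall and the force are smooth, and consider solutions of arbitrary size, with no condition at the inlet or at the outlet.
\begin{itemize}
\item In 2D, the velocity on an arbitrarily short arc issuing transversally from the wall determines the flow. In 3D the same holds for arbitrarily small pieces of two surfaces through a point of the wall, if their normals and the normal to the wall are independent (Theorem~\ref{unique}).
\item For flows bounded in $H^1(\Omega)$, the determination is stable. In the interior, and up to the connected piece of wall met by the sections, the modulus of continuity is $\exp(-c|\log\eps|^{1/2})$. It is $\eps^{c/\log|\log\eps|}$ if the wall, the sections and the force are analytic near the contact point. The inflow is recovered with a logarithmic modulus (Theorem~\ref{stable}).
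\item In 3D one transversal section is not always enough (Remark~\ref{examples}). If its angle with the wall is an irrational multiple of $\pi$ at some point, it suffices to add data on a curve through that point (Theorem~\ref{onesection}).
\item The first statement also holds for unsteady flows that are analytic in time (Theorem~\ref{unsteady}).
\end{itemize}
For sections as in the first statement, it follows that the minimizers of \eqref{cost}, under any $H^1$ bound satisfied by the real flow, converge to the real flow as the noise and the regularization vanish (Theorem~\ref{control}). In 2D this covers the transversal cross sections of \cite{GST}. In 3D the sections of \cite{GST} are disjoint, while our result asks that two of them cross.

The idea is the following. The difference of two flows with the same data vanishes on all the faces of the corner formed by the wall and the sections. Viscous flows in a corner are typically singular at the vertex, as in Moffatt's eddies \cite{Mof}. But this corner is not a corner of the vessel, so the difference is smooth there. We prove that no nonzero polynomial Stokes flow in $\R^n$ vanishes on $n$ independent hyperplanes, whatever the angles, with a constant that is polynomial in the degree (Lemma~\ref{corner}). We then combine this with a bound on the order of vanishing at the wall.

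Taylor expansions at a corner have been used to prove uniqueness by Osses and Puel \cite{OP}, for Stokes eigenfunctions with constant boundary pressure, and by Diao, Liu and Wang \cite{DLW}, for the planar Lam\'e system with conditions on two intersecting segments. A related principle underlies corner scattering \cite{BPS}. The orthogonality argument in Lemma~\ref{corner} is inspired by that of Brelot and Choquet \cite{BC} for polyharmonic polynomials, which gives the qualitative 2D case through the stream function. For the order of vanishing, the closest work is that of Alessandrini, Rosset and Vessella \cite{ARV} on clamped plates. We need a version with convection and in 3D, and we include its proof.

Section 2 collects notation and known results. Section 3 treats polynomial Stokes flows, and Section 4 unique continuation for the state equation. The main theorems are proved in Section 5 and applied to the optimal control problem in Section 6.

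\section{Notation and some useful results}

Throughout, $\Omega\subset\R^n$, $n=2,3$, is a bounded connected Lipschitz domain, $f\in C^\infty(\overline\Omega)$, and $\Gamma$ is a connected, relatively open part of $\partial\Omega$ of class $C^\infty$. In \eqref{ns}, $\Gamma$ is a part of $\Gamma_{wall}$. Dividing $u$ by $\nu$, and $p$ and $f$ by $\nu^2$, we take $\nu=1$. We write $B_r^+=B_r\cap\{y_n>0\}$ and $|v|_j=\sum_{i\le j}|\nabla^iv|$. The letters $C$ and $c$ denote positive constants that may change from line to line.

\begin{definition}
A \emph{flow} is a field $u\in H^1(\Omega)$ that vanishes on $\Gamma$ and satisfies the first line of \eqref{ns} in the sense of distributions, for some $p$. We denote by $\FM$ the set of flows with $\|u\|_{H^1(\Omega)}\le M$.
\end{definition}

\begin{definition}\label{sections}
Let $\Sigma_1,\dots,\Sigma_{n-1}$ be smooth hypersurfaces of $\R^n$ through a point $x_0\in\Gamma$. Assume that their normals at $x_0$ and the normal to $\Gamma$ are linearly independent. For any ball $\mathcal B$ centered at $x_0$, we call
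$$S=(\Sigma_1\cup\dots\cup\Sigma_{n-1})\cap\Omega\cap\mathcal B$$
a \emph{transversal system of sections} at $x_0$. We denote by $\Pi_1,\dots,\Pi_{n-1}$ and $\Pi_n$ the tangent spaces at $x_0$ of $\Sigma_1,\dots,\Sigma_{n-1}$ and $\Gamma$.
\end{definition}

\begin{lemma}\label{regular}
\begin{description}
\item[i)] A flow and its pressure are smooth in $\Omega\cup\Gamma$. On compact subsets, every derivative of $u$ and of $\nabla p$ is bounded uniformly for $u\in\FM$.
\item[ii)] If $\Gamma$ and $f$ are analytic near $x_0\in\Gamma$, then $|\nabla^mu|+|\nabla^mp|\le C^mm!$ for $m\ge1$ near $x_0$. The constant and the neighborhood are uniform for $u\in\FM$.
\end{description}
\end{lemma}
\begin{proof}
For i) see \cite[Chapters IV and IX]{G}. The bounds in ii) are the analyticity estimates for nonlinear elliptic systems in \cite{Mor}.
\end{proof}

The difference $(w,q)=(u-\tilde u,p-\tilde p)$ of two flows satisfies
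\begin{equation}\label{lin}
-\Delta w+\nabla q+a\cdot\nabla w+Bw=0,\qquad\dv w=0,\qquad w|_\Gamma=0,
\end{equation}
with $a=u$ and $Bw=w\cdot\nabla\tilde u$. To study it near a point $x_*\in\Gamma$, we take $x_*$ as the origin and the inner normal as $e_n$. We then replace $w,q,a,B$ by
$$w(\rho x),\qquad\rho\,(q(\rho x)-q(0)),\qquad\rho\,a(\rho x),\qquad\rho^2B(\rho x),$$
so that \eqref{lin} holds in the dilated domain and $q(0)=0$. Let $d$ be the distance to the dilated wall and $N=\nabla d$. Parametrize this wall as a graph $y'\mapsto X(y')$ over its tangent plane, and introduce normal coordinates
$$\Psi(y',y_n)=X(y')+y_nN(X(y')),\qquad D_r=\Psi(B_r^+).$$
Note that $\Psi(0)=0$ and $\nabla\Psi(0)$ is the identity.

We call the system \emph{normalized at $x_*$} if $\Psi-\mathrm{id}$ on $B_2^+$, and $\nabla^2d$, $a$, $B$ on $D_2$, have $C^6$ norm at most $\kappa$. Here $\kappa>0$ is a small constant depending only on $n$. If $x_*\in\Omega$, we use the same terminology with $\Psi=\mathrm{id}$, with $D_r=B_r$ contained in the dilated domain for $r\le2$, and with no condition on $d$. By Lemma~\ref{regular}, the system is normalized for all small $\rho$, uniformly for $u,\tilde u\in\FM$ and for $x_*$ in a compact subset of $\Gamma$ or of $\Omega$. We set
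$$I(r)=\|w\|_{L^2(D_r)}.$$
For a polynomial $R$ on a Euclidean space, $\pn R$ is its supremum on the unit ball.

\begin{lemma}\label{linear}
\begin{description}
\item[i)] If \eqref{lin} is normalized and $0<r\le1$, then
$$\sum_{j=0}^3r^j\sup_{D_{3r/4}}\big(|\nabla^jw|+r|\nabla^jq|\big)\le Cr^{-n/2}I(r).$$
\item[ii)] Let $V\in H^1(B_{1/2}^+)$ solve the homogeneous Stokes system and vanish on $\{y_n=0\}$. Then in $B_c^+$ it is the sum of its homogeneous Taylor polynomials $V_j$, $j\ge1$, and $\pn{V_j}\le C^j\|V\|_{L^2(B^+_{1/2})}$.
\end{description}
\end{lemma}
\begin{proof}
Both statements combine the Caccioppoli inequality for the Stokes system \cite{GM} with its local regularity theory, smooth \cite[Chapter IV]{G} or analytic \cite{Mor}.
\end{proof}

We use a Carleman estimate of Escauriaza and Vessella \cite{EV}, in the form given in \cite[Theorem 2.1 and Remark 2.5]{NRT}. There are constants $C,\alpha_0$ and a smooth, strictly increasing function $\varphi$ on $[0,1]$, with $cr\le\varphi(r)\le r$, such that $\varrho(y)=\varphi(|y|)$ satisfies
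\begin{equation}\label{nrt}
\alpha^{3/2}\|\varrho^{-\alpha-1/2}v\|_{L^2}+\alpha^{1/2}\|\varrho^{-\alpha+1/2}\nabla v\|_{L^2}\le C\|\varrho^{1-\alpha}\mathcal Lv\|_{L^2}.
\end{equation}
Here $\alpha\ge\alpha_0$, $v\in H^2$ is complex valued with compact support in $B_1\setminus\{0\}$, and $\mathcal L=\dv(A\nabla)+b\cdot\nabla$. The matrix $A$ is symmetric, equals the identity at $0$, has eigenvalues in $[1/2,2]$ and has Lipschitz constant at most $1$, and $|b|\le1$.

We regard $\varrho$ as a function on $D_1$ through $\Psi$. For a large parameter $\tau$ we put
$$\mu=\frac\tau\varrho\ge1,\qquad E_\gamma[v]=\sum_{j=0}^2\mu^{3/2+\gamma-j}|\nabla^jv|.$$

\begin{lemma}\label{carleman}
In normalized coordinates, let $v$ be smooth in $\overline{D_1}$ and vanish near $y=0$ and near $|y|=1$. If $x_*\in\Gamma$, assume also that $v=0$ on the wall. Then, for $\tau\ge\tau_0$ and $\gamma\in\{-\frac12,0,\frac12\}$,
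$$\|\varrho^{-\tau}E_\gamma[v]\|_{L^2(D_1)}\le C\|\varrho^{-\tau}\mu^\gamma\Delta v\|_{L^2(D_1)}.$$
The constant $C$ and the integer $\tau_0\ge2$ are independent of $\kappa$, for $\kappa$ small.
\end{lemma}
\begin{proof}
In the coordinates $y$ the Laplacian has the form $\mathcal L$, with $A_{nn}=1$ and $A_{in}=0$ for $i<n$. The difference between $A$ and the identity, its gradient, and $b$ are $O(\kappa)$. At a wall point, extend $A,b_1,\dots,b_{n-1}$ evenly in $y_n$, and $b_n,v$ oddly. Then $A$ is Lipschitz, $v\in H^2$ and $\mathcal Lv$ is odd, so \eqref{nrt} applies.

For small $\kappa$, every compactly supported $z\in H^2(B_1)$ satisfies $\|\nabla^2z\|_{L^2}\le2\|A:\nabla^2z\|_{L^2}$. Taking $z=\varrho^{3/2-\alpha}v$ gives
$$\|\varrho^{3/2-\alpha}\nabla^2v\|_{L^2}\le C\big(\|\varrho^{1-\alpha}\mathcal Lv\|_{L^2}+\alpha\|\varrho^{1/2-\alpha}\nabla v\|_{L^2}+\alpha^2\|\varrho^{-1/2-\alpha}v\|_{L^2}\big).$$
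Hence $\alpha^{-1/2}\|\varrho^{3/2-\alpha}\nabla^2v\|_{L^2}$ may be added to the left side of \eqref{nrt}. Now take $\alpha=\tau+1+\gamma$ and multiply by $\tau^\gamma$.
\end{proof}

Let $\Sp$ be the unit sphere. Recall that a homogeneous harmonic polynomial is orthogonal on $\Sp$ to all polynomials of lower degree \cite[Chapter 5]{ABR}.

\begin{lemma}\label{poly}
Let $m\ge1$ and let $R$ be a homogeneous polynomial of degree at most $m$.
\begin{description}
\item[i)] $\pn{\nabla R}\le m^2\pn R$ and $\pn R\le Cm^C\|R\|_{L^2(\Sp)}$.
\item[ii)] If a nonzero linear form $\ell$ divides $R$, then $\pn{R/\ell}\le m^2\pn R/|\nabla\ell|$.
\item[iii)] There is a homogeneous harmonic polynomial $H$ of the same degree such that $\pn{R-H}\le Cm^C\pn{\Delta R}$.
\item[iv)] Let $\omega$ be a nonempty bounded open set. If $R_j$ is homogeneous of degree $j$ for $0\le j\le m$, then $\sum_j\pn{R_j}\le C^m\|\sum_jR_j\|_{L^2(\omega)}$, with $C=C(\omega)$.
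\end{description}
\end{lemma}
\begin{proof}
The first bound in i) is Markov's inequality. It shows that $|R|\ge\frac12\pn R$ on a spherical cap of radius $cm^{-2}$, which gives the second. For ii), use the mean value theorem on segments orthogonal to $\ker\ell$. For iii), write $R=\sum_{i\ge0}|x|^{2i}H_i$ with $H_i$ harmonic and homogeneous, and take $H=H_0$. The terms are orthogonal on $\Sp$, and $\Delta(|x|^{2i}H_i)=c_i|x|^{2i-2}H_i$ with $c_i\ge1$ for $i\ge1$. For iv), expand in products of Legendre polynomials on a cube contained in $\omega$. Their coefficients are bounded by $C^m$.
\end{proof}

\section{Polynomial solutions of the Stokes system}

The main results rest on the following estimate.

\begin{lemma}\label{corner}
Let $\ell_1,\dots,\ell_n$ be independent linear forms on $\R^n$, with kernels $\Pi_1,\dots,\Pi_n$. Let $W$ be a homogeneous polynomial vector field of degree $m\ge1$, and $P$ a homogeneous polynomial of degree $m-1$ with $P(0)=0$. Then
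$$\pn W+\pn P\le Cm^C\delta,\qquad\delta=\pn{\Delta W-\nabla P}+\pn{\dv W}+\sum_{i=1}^n\pn{W|_{\Pi_i}},$$
where $C$ depends only on the forms $\ell_i$. In particular, a polynomial Stokes flow vanishing on $n$ independent hyperplanes is zero.
\end{lemma}
\begin{proof}
We write $O(\delta)$ for a homogeneous polynomial of norm at most $Cm^C\delta$, and we use Lemma~\ref{poly} i), ii) without further mention. Let $W^j=\ell_j(W)$, and let $\partial_j$ be the partial derivatives in the coordinates $\ell_1,\dots,\ell_n$. Thus $\dv W=\sum_j\partial_jW^j$. Let $\pi_i$ be the orthogonal projection onto $\Pi_i$.

\emph{Step 1: factorization.} Suppose that $W^j=\ell_1\cdots\ell_{i-1}R+O(\delta)$, which is trivially true for $i=1$. Restricting to $\Pi_i$ and dividing, we get $R\circ\pi_i=O(\delta)$. Moreover $R-R\circ\pi_i$ is divisible by $\ell_i$. After $n$ such steps,
$$W^j=\ell_1\cdots\ell_nV^j+O(\delta),$$
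where a polynomial of negative degree is understood to be zero. On $\Pi_j$ we then have
$$\dv W=V^j\prod_{i\ne j}\ell_i+O(\delta),$$
so $V^j\circ\pi_j=O(\delta)$. We can therefore extract a second factor $\ell_j$, and obtain
\begin{equation}\label{factor}
W^j=\ell_ja_j+O(\delta),
\end{equation}
where each $a_j$ is homogeneous of degree $m-1$ and divisible by $\ell_1\cdots\ell_n$. If $m\le n$, then $a_j=0$ and $W=O(\delta)$. In the next step we assume $m>n$.

\emph{Step 2: a tangential test field.} Put
$$\bar a=\frac1n\sum_ja_j,\qquad b_j=a_j-\bar a,\qquad Z=\sum_j\frac{b_j}{\ell_j}\,\nabla\ell_j.$$
The field $Z$ is a homogeneous polynomial of degree $m-2$, and $Z\cdot x=\sum_jb_j=0$.

Since $\Delta P=\Delta\dv W-\dv(\Delta W-\nabla P)=O(\delta)$, Lemma~\ref{poly} iii) gives $P=P^0+O(\delta)$, with $P^0$ harmonic of degree $m-1$. Let $c_m=(2n+4m-8)^{-1}$. Then $\Delta(c_m|x|^2\nabla P^0)=\nabla P^0$, and the same lemma gives
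$$W=H+c_m|x|^2\nabla P^0+O(\delta),$$
with $H$ harmonic of degree $m$. The field $H$ is orthogonal to $Z$ on $\Sp$, because $Z$ has lower degree. The field $\nabla P^0$ is also orthogonal to $Z$ on $\Sp$. Indeed, $Z\cdot x=0$ and $\dv Z$ has degree $m-3$, so
$$\int_{B_1}\nabla P^0\cdot Z=-\int_{B_1}P^0\dv Z=0,$$
and the integrand on the left is homogeneous. It follows that
$$\Big|\int_\Sp W\cdot Z\Big|\le Cm^C\delta\,\|b\|_{L^2(\Sp)},\qquad b=(b_1,\dots,b_n).$$
On the other hand, $W\cdot Z=\sum_jW^jb_j/\ell_j$ and $\sum_ja_jb_j=\sum_jb_j^2$. So \eqref{factor} yields
$$\Big|\int_\Sp W\cdot Z-\|b\|^2_{L^2(\Sp)}\Big|\le Cm^C\delta\,\|b\|_{L^2(\Sp)}.$$
Hence $b=O(\delta)$, and \eqref{factor} becomes $W=\bar a\,x+O(\delta)$. Taking the divergence, we find $(m-1+n)\bar a=O(\delta)$. Thus $W=O(\delta)$ in this case too.

Finally, $\nabla P=\Delta W+O(\delta)=O(\delta)$ and $P(0)=0$, so $P=O(\delta)$.
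\end{proof}

With only two planes in $\R^3$ there are nonzero solutions. For irrational angles we can list them.

\begin{lemma}\label{wedge}
Let $\ell_1,\ell_2$ be linear forms in $x'=(x_1,x_2)$ whose kernels make an angle that is not a rational multiple of $\pi$, and let $Q=\ell_1\ell_2$. Let $(W,P)$ be a homogeneous polynomial solution of the Stokes system in $\R^3$, of degrees $m$ and $m-1$, with $P(0)=0$. Assume that $W\not\equiv0$ and that $W=0$ on $\{Q=0\}$. Then $P(e_3)\ne0$, and $W(x)\ne0$ whenever $Q(x)\ne0$.
\end{lemma}
\begin{proof}
A linear field vanishing on two planes is zero, so $m\ge2$. Write
$$W=\sum_jx_3^{m-j}W_j(x'),\qquad P=\sum_jx_3^{m-j}P_{j-1}(x'),$$
where the subscripts are degrees of homogeneity. Each $W_j$ vanishes on two lines, so $W_0=W_1=0$.

Suppose that $P_0=P(e_3)=0$, and let $j\ge2$ be the first index with $(W_j,P_{j-1})\ne0$. Consider the terms of lowest degree in $x'$ in the Stokes system. They show that the first two components of $W_j$ solve the planar Stokes system with pressure $P_{j-1}$, and that the third is harmonic. The first two components and $P_{j-1}$ vanish by Lemma~\ref{corner}. The third vanishes too, since the nodal lines of a nonzero harmonic polynomial homogeneous of degree $j$ meet at multiples of $\pi/j$. This is a contradiction. Hence $P(e_3)\ne0$, and the solutions of degree $m$ vanishing on $\{Q=0\}$ form a space of dimension at most one.

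We now exhibit a generator. Let $\Phi=|x|^{m-1}C_{m-1}^{(3/2)}(x_3/|x|)$, where $C^{(3/2)}_{m-1}$ is the Gegenbauer polynomial. As a function of $r=|x'|$ and $x_3$, this is the zonal harmonic of $\R^5$. In $\R^3$ it therefore satisfies $\Delta\Phi+2r^{-1}\partial_r\Phi=0$. Consequently
$$\dv(Q\nabla\Phi)=0,\qquad\Delta(\Phi\nabla Q)=0,\qquad\Delta(Q\nabla\Phi)=\nabla\Delta(Q\Phi).$$
So $W$ is a nonzero multiple of $Q\nabla\Phi$. The zeros of the Gegenbauer polynomial are simple and lie in $(-1,1)$, so $\nabla\Phi\ne0$ outside the origin.
\end{proof}

\section{Unique continuation for the state equation}

The pressure satisfies no boundary condition, so Lemma~\ref{carleman} does not apply to it. We replace it by two scalars that vanish on the wall. For a Stokes flow along a flat wall they are harmonic, which is the fact behind the classical reflection formula of Lorentz. The source $F$ below will only be used for unsteady flows.

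\begin{lemma}\label{system}
In normalized coordinates, let $(w,q)$ be smooth, possibly complex valued, and satisfy
$$-\Delta w+\nabla q+a\cdot\nabla w+Bw+F=0,\qquad\dv w=\dv F=0,$$
with $w=0$ on the wall. Put $T(r)=\sup_{D_r}(|w|_3+|q|_3)$ and $U_r=D_{1/2}\setminus D_{2r}$. For $0<r\le1/8$ and $\tau\ge\tau_0$ we have $\|\varrho^{-\tau}E_0[w]\|_{L^2(U_r)}\le C\mathcal R$, where
$$\mathcal R=\big\|\varrho^{-\tau}(\mu^{1/2}|F|+\mu^{-1/2}|\nabla F|)\big\|_{L^2(U_r)}+\tau^{1/2}\left(\frac{T(2r)}{r^3\varphi(r)^\tau}+\frac{T(3/4)}{\varphi(1/2)^\tau}\right).$$
\end{lemma}
\begin{proof}
Let $G=a\cdot\nabla w+Bw+F$. Then $\Delta w=\nabla q+G$ and $\Delta q=-\dv G$. Since $w$ and $F$ are divergence free, $|\dv G|_j\le C\kappa|w|_{j+1}$ for $j=0,1$. At a wall point, define
$$h=N\cdot w-\tfrac12\,d\,q,\qquad k=q+2N\cdot\nabla h.$$
Clearly $h=0$ on the wall. The tangential derivatives of $w$ vanish there, so $N\cdot\nabla h=\dv w-q/2=-q/2$ on the wall. Hence $k=0$ on the wall as well. A direct computation, in which the terms $N\cdot\nabla q$ cancel, gives
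\begin{align*}
\Delta h&=N\cdot G+2\nabla N:\nabla w+\Delta N\cdot w-\tfrac12q\,\Delta d+\tfrac12d\dv G,\\
\Delta k&=-\dv G+2N\cdot\nabla\Delta h+4\nabla N:\nabla^2h+2\Delta N\cdot\nabla h.
\end{align*}
Substituting $q=k-2N\cdot\nabla h$, we obtain
\begin{align*}
|\Delta w|&\le C(|h|_2+|k|_1)+C\kappa|w|_1+|F|,\\
|\Delta h|&\le C\kappa(|w|_1+|h|_1+|k|)+|F|,\\
|\Delta k|&\le C\kappa(|w|_2+|h|_2+|k|_1)+C|F|_1.
\end{align*}
At an interior point the same inequalities hold with $h=0$ and $k=q$.

Let $\chi$ be a standard cutoff, equal to $1$ on $U_r$ and supported in $\{r\le|y|\le3/4\}$. Apply Lemma~\ref{carleman} to $\chi w$ with $\gamma=0$, to $\chi h$ with $\gamma=\frac12$, and to $\chi k$ with $\gamma=-\frac12$. The contributions to the right sides from outside $U_r$ are at most $C\mathcal R$.

Denote by $e_w,e_h,e_k$ the $L^2(U_r)$ norms of $\varrho^{-\tau}E_0[w]$, $\varrho^{-\tau}E_{1/2}[h]$ and $\varrho^{-\tau}E_{-1/2}[k]$. Since $\mu\ge1$, we have $|h|_2+|k|_1\le E_{1/2}[h]+E_{-1/2}[k]$. Likewise, both $\mu^{1/2}(|w|_1+|h|_1+|k|)$ and $\mu^{-1/2}(|w|_2+|h|_2+|k|_1)$ are at most $E_0[w]+E_{1/2}[h]+E_{-1/2}[k]$. Therefore
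$$e_w\le C(e_h+e_k+\kappa e_w+\mathcal R),\qquad e_h+e_k\le C\kappa(e_w+e_h+e_k)+C\mathcal R.$$
For $\kappa$ small these imply $e_w\le C\mathcal R$. This fixes $\kappa$.
\end{proof}

\begin{lemma}\label{order}
Let \eqref{lin} be normalized at a point of $\Omega\cup\Gamma$, and let $0<r\le1/4$.
\begin{description}
\item[i)] If $I(1)\le I_0$ and $I(1/4)\ge e^{-\Lambda}I_0$, with $\Lambda\ge1$, then $I(r)\ge r^{C_1\Lambda}I_0$, where $C_1=C_1(n)$.
\item[ii)] $I(1/4)\le C\,I(r)^\theta I(1)^{1-\theta}$, where $\theta=\theta(n,r)\in(0,1)$.
\end{description}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{system} with $F=0$ and with $r/4$ in place of $r$. By Lemma~\ref{linear}, $T(r/2)\le Cr^{-6}I(r)$ and $T(3/4)\le CI(1)$. Since $\varphi(1/4)<\varphi(1/2)$, we get for $\tau\ge\tau_0$
$$I(1/4)\le I(r/2)+\varphi(1/4)^\tau\|\varrho^{-\tau}w\|_{L^2(U_{r/4})}\le r^{-C\tau}I(r)+Ce^{-c\tau}I(1).$$
For i), take $\tau$ to be a large multiple of $\Lambda$, so that the last term is at most $\frac12e^{-\Lambda}I_0$. For ii), we may assume $I(1/4)>0$, and we use i) with $I_0=I(1)$ and $\Lambda=1+\log(I(1)/I(1/4))$.
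\end{proof}

Smallness now propagates along chains of balls, as in \cite{ARRV}.

\begin{lemma}\label{spread}
Let $\mathcal B$ be a ball centered at $x_0\in\Gamma$, and let $K\subset\Omega\cup\Gamma$ be compact. There are $C,\theta,\sigma>0$ with the following property. If $w$ is the difference of two flows in $\FM$ and $\|w\|_{L^2(\Omega\cap\mathcal B)}\le\delta\le1/2$, then
$$\|w\|_{C^2(K)}\le C\delta^\theta,\qquad\|w\|_{L^2(\Omega)}+\|w\|_{L^2(\partial\Omega)}\le C|\log\delta|^{-\sigma}.$$
\end{lemma}
\begin{proof}
Call a point of $\Omega\cup\Gamma$ good if an estimate $\|w\|_{L^2}\le C\delta^\theta$ holds in a neighborhood of it, with neighborhood and constants independent of the flows. The good set is relatively open and contains $x_0$, so it meets both $\Gamma$ and $\Omega$. The normalization scale $\rho$ is locally uniform on $\Gamma$ and on $\Omega$, and $r$ is arbitrary in Lemma~\ref{order} ii). Hence the good points form a closed subset of $\Gamma$ and a closed subset of $\Omega$. By connectedness all points are good, and Lemma~\ref{linear} i) gives the first estimate.

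Let $t=t(x)$ be the distance from $x\in\Omega$ to $\partial\Omega$. The rescaled flows $z\mapsto t\,u(x+tz)$ are bounded in $H^1(B_1)$, because $H^1(\Omega)\subset L^6(\Omega)$, and their forces are bounded in every $C^j$. By interior regularity, there is $c_0\in(0,1/2)$ such that \eqref{lin} is normalized at every $x\in\Omega$ with $\rho=c_0t(x)$.

Let $J_x$ be the $L^2$ norm of $w$ on the ball of center $x$ and radius $c_0t(x)/8$. Lemma~\ref{order} ii), with $r=1/8$, gives
$$J_{x'}\le CJ_x^\theta\qquad\mbox{if }|x'-x|\le c_0t(x)/16.$$
Let $0<\eta\le1/2$. In a Lipschitz domain, any point with $t\ge\eta$ is reached from a fixed interior point in at most $C\log(1/\eta)$ such steps. Covering $\{t\ge\eta\}$ by balls, and using the $L^6$ bound on $\{t<\eta\}$, we find for some $D>0$
$$\|w\|_{L^2(\Omega)}\le C\eta^{-n}\delta^{c\eta^D}+C\eta^{1/3}.$$
We may assume $\delta$ small, and we take $\eta=|\log\delta|^{-1/(2D)}$. The boundary estimate follows from $\|w\|_{L^2(\partial\Omega)}^2\le C\|w\|_{L^2(\Omega)}\|w\|_{H^1(\Omega)}$.
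\end{proof}

\section{Uniqueness and stability results}

\begin{theorem}\label{unique}
Two flows that coincide on a transversal system of sections coincide in $\Omega$.
\end{theorem}
\begin{proof}
Suppose that $w=u-\tilde u\not\equiv0$, and normalize at $x_0$. By Lemma~\ref{spread}, $I(1/4)>0$. By Lemma~\ref{order} i), $w$ does not vanish to infinite order at the origin. Let $W$ be its first nonzero homogeneous Taylor polynomial, of degree $m\ge1$. From \eqref{lin} we get $\nabla q=\Delta W+O(|x|^{m-1})$. Hence there is a homogeneous polynomial $P$ of degree $m-1$, with $P(0)=0$, such that
\begin{equation}\label{leading}
w=W+O(|x|^{m+1}),\qquad q=P+O(|x|^m),\qquad\Delta W=\nabla P,\qquad\dv W=0.
\end{equation}
Since $w=0$ on $\Gamma$, $W$ vanishes on $\Pi_n$. Since $w=0$ on $S$, $W$ vanishes on half of each $\Pi_i$, $i<n$, and thus on all of it. This contradicts Lemma~\ref{corner}.
\end{proof}

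\begin{theorem}\label{stable}
Let $S$ be a transversal system of sections at $x_0$, let $M>0$, and let $K\subset\Omega\cup\Gamma$ be compact. There are $C,c,\sigma>0$, depending only on $\Omega,\Gamma,S,f,\nu,M,K$, such that the following holds. Let $u,\tilde u\in\FM$ satisfy $\|u-\tilde u\|_{L^2(S)}\le\eps\le e^{-3}$, and put $L=\log(1/\eps)$. Then
\begin{align}
\|u-\tilde u\|_{C^2(K)}&\le C\exp(-c\sqrt L),\label{est1}\\
\|u-\tilde u\|_{L^2(\Omega)}+\|u-\tilde u\|_{L^2(\partial\Omega)}&\le CL^{-\sigma}.\label{est2}
\end{align}
If $\Gamma$, the $\Sigma_i$ and $f$ are analytic near $x_0$, then moreover
\begin{equation}\label{est3}
\|u-\tilde u\|_{C^2(K)}\le C\exp(-cL/\log L).
\end{equation}
\end{theorem}
\begin{proof}
Normalize at $x_0$, with a scale independent of the flows. Let $I_0$ be an upper bound for $I(1)$, also independent of the flows. We may assume that $I(1/4)>0$, and we set $\Lambda=2+\log(I_0/I(1/4))$. By Lemma~\ref{order},
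\begin{equation}\label{lower}
I(r)\ge r^{C_1\Lambda}I_0,\qquad0<r\le1/4.
\end{equation}
We shall prove that $\eps\ge e^{-C\Lambda^2}$ in general, and that $\eps\ge e^{-C\Lambda\log\Lambda}$ in the analytic case. These give $\Lambda\ge c\sqrt L$ and $\Lambda\ge cL/\log L$, respectively. Since $I(1/4)=e^{2-\Lambda}I_0$, Lemma~\ref{spread} then yields the theorem.

\emph{Step 1: comparison with a flat Stokes flow.} We claim that there are $\lambda,r_0\in(0,1/4)$ such that
\begin{equation}\label{decay}
I(\lambda r)\le C^m\big(\eps+rI(r)\big)+C2^{-m}I(r),\qquad0<r\le r_0,\quad m\ge1.
\end{equation}
Put $v(y)=r^{n/2}w(\Psi(ry))$ and $\pi(y)=r^{n/2+1}q(\Psi(ry))$. By Lemma~\ref{linear}, their $C^3$ norms on $B_{3/4}^+$ are at most $CI(r)$. The map $r^{-1}\Psi(r\,\cdot)$ is within $Cr$ of the identity in $C^3$. So, on $B_{3/4}^+$,
$$|-\Delta v+\nabla\pi|+|\dv v|_1\le CrI(r).$$
Fix a smooth domain $\mathcal O$ with $B_{1/2}^+\subset\mathcal O\subset B^+_{3/4}$, and $\zeta\in C_c^\infty(\mathcal O\setminus\overline{B_{1/2}})$ with integral one. Solve
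$$-\Delta z+\nabla\pi'=-\Delta v+\nabla\pi,\qquad\dv z=\dv v-\zeta\int_{\mathcal O}\dv v,\qquad z|_{\partial\mathcal O}=0.$$
The $H^2$ estimate for the Stokes problem \cite[Chapter IV]{G} gives $\sup|z|\le C\|z\|_{H^2}\le CrI(r)$.

Lemma~\ref{linear} ii) applies to $V=v-z$. Its homogeneous Taylor polynomials $V_j$ are Stokes flows, vanish on $\Pi_n$, and satisfy $\pn{V_j}\le C_2^jI(r)$. Let $V^{(m)}=\sum_{j\le m}V_j$. For small $\lambda$,
\begin{equation}\label{approx}
\sup_{B_\lambda^+}|v-V^{(m)}|\le CrI(r)+(C_2\lambda)^mI(r).
\end{equation}
Apply Lemma~\ref{corner} to each $\lambda^jV_j$, and then Lemma~\ref{poly} iv) on each $\Pi_i$ with $\omega=\Pi_i\cap B_1^+$. We obtain
\begin{equation}\label{observe}
\sup_{B_\lambda}|V^{(m)}|\le C_3^m\lambda^{-1}\sum_{i<n}\|V^{(m)}\|_{L^2(\Pi_i\cap B_\lambda^+)},
\end{equation}
where $C_3\ge1$ is independent of $\lambda$. We fix $\lambda$ so small that $C_2C_3\lambda\le1/2$.

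In the variable $y$, and for $r\le r_0$, each $\Sigma_i$ is a graph over $\Pi_i$ in a direction belonging to $\Pi_n$. The graph function is $O(r)$ in $C^1$, and the part over $\Pi_i\cap B_\lambda^+$ lies in $S$. Thus $\|v\|_{L^2(\Pi_i\cap B^+_\lambda)}\le C(\eps+rI(r))$. Together with \eqref{approx} and \eqref{observe}, this proves \eqref{decay}.

\emph{Step 2: choice of the scale.} Let $C_4=2C_1\log(1/\lambda)$. For every integer $l\ge1$ there is $r=\lambda^j$, with $l\le j<2l$, such that
$$I(\lambda r)\ge e^{-C_4\Lambda}I(r).$$
Otherwise we would have $I(\lambda^{2l})<e^{-C_4\Lambda l}I_0$, contrary to \eqref{lower}. With the constants of \eqref{decay}, choose first $m$ and then $l$, both bounded by a multiple of $\Lambda$, so that
$$C2^{-m}\le\tfrac14e^{-C_4\Lambda},\qquad C^m\lambda^l\le\tfrac14e^{-C_4\Lambda},\qquad\lambda^l\le r_0.$$
Then \eqref{decay} and \eqref{lower} give
$$\eps\ge\tfrac12C^{-m}e^{-C_4\Lambda}I(r)\ge e^{-C\Lambda}\lambda^{2lC_1\Lambda}I_0\ge e^{-C\Lambda^2}.$$

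\emph{Step 3: the analytic case.} Put $\Sigma_n=\Gamma$. Parametrize each $\Sigma_i$ near $0$ by an analytic map $X_i(z)=z+\xi_i(z)$, $z\in\Pi_i$, with $\xi_i(z)=O(|z|^2)$. Let $W_j$, $P_j$ and $T_{i,j}$ be the homogeneous Taylor polynomials of degree $j$ of $w$, $q$ and $w\circ X_i$. By Lemma~\ref{regular} ii), their norms are at most $C^j$, and the Taylor series represent these functions in a fixed neighborhood of $0$.

Fix $m\ge2$. We have $T_{n,j}=0$ for all $j$. For $i<n$, take a ball $\omega$ of $\Pi_i$ with closure in $B_1^+$. Then $X_i(r\omega)\subset S$ for $r\le r_0$, after reducing $r_0$. Lemma~\ref{poly} iv), applied to $\sum_{j\le2m}r^jT_{i,j}$, gives $r^j\pn{T_{i,j}}\le C^m(r^{-1}\eps+r^{2m})$. Hence
$$\pn{T_{i,j}}\le\delta:=C^m(r^{-m-1}\eps+r^m),\qquad j\le m.$$

We now estimate $A_l=\pn{W_l}+\pn{P_{l-1}}$ for $1\le l\le m$. From \eqref{lin},
$$\dv W_l=0,\qquad\pn{\Delta W_l-\nabla P_{l-1}}\le m^2\sum_{1\le j<l}C^{l-j}A_j.$$
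Also, $T_{i,l}-W_l|_{\Pi_i}$ is the part of degree $l$ of
$$\sum_{1\le j<l}W_j\circ X_i=\sum_{1\le j<l}\ \sum_s\frac1{s!}\nabla^sW_j(z)[\xi_i(z),\dots,\xi_i(z)].$$
Only the indices $s\le l-j$ contribute, through the part of degree $l-j+s\le2(l-j)$ of $\xi_i^{\otimes s}$. That part has norm at most $C^{l-j}$. By Markov's inequality, the contribution of $W_j$ is therefore at most $m^{C(l-j)}A_j$. Lemma~\ref{corner} now gives, with $\Theta=m^C$,
$$A_l\le\Theta\delta+\sum_{1\le j<l}\Theta^{l-j}A_j.$$
By induction, $A_l\le(2\Theta)^l\delta$. Summing the Taylor series of $w$ on $D_{r/2}\subset B_r$, we conclude that
$$I(r/2)\le m^{C_5m}(r^{-m-1}\eps+r^m),\qquad r\le r_0,\quad m\ge2.$$
Take $r=m^{-C_6}$, with $C_6\ge2C_5$ and $2^{-C_6}\le r_0$. By \eqref{lower},
$$r^{2C_1\Lambda}I_0\le r^{-2m}\eps+r^{m/2}.$$
If $m$ is a sufficiently large multiple of $\Lambda$, rounded up, the last term is at most half of the left side. Then $\eps\ge e^{-C\Lambda\log\Lambda}$, as claimed.
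\end{proof}

Since $K$ may contain any compact part of $\Gamma$, the estimates \eqref{est1} and \eqref{est3} control the wall shear stress there. Through \eqref{lin}, they also control the pressure gradient.

\begin{remark}\label{examples}\rm
The following examples, with $f=0$, show the role of the geometric assumptions in Theorem~\ref{unique}. In the first three, $\Gamma\subset\{x_2=0\}$ and the second flow is $\tilde u=0$.
\begin{description}
\item[i)] In 2D, contact with the wall cannot be omitted. The flow $u=x_2(x_2-1)e_1$ vanishes on the line $x_2=1$.
\item[ii)] In 3D, one section does not suffice, whatever its angle. For any linear form $\ell(x_1,x_2)$, the flow $u=x_2\ell\,e_3$, $p=x_3\Delta(x_2\ell)$ vanishes on the plane $\ell=0$.
\item[iii)] Parallel sections do not suffice either. The flow $u=\sin(\pi x_1)\sinh(\pi x_2)e_3$ vanishes on all the planes $x_1\in\mathbb Z$.
\item[iv)] Uniqueness can fail for a complete cross section of a pipe. Let $\Omega=\{|x'|<1,\ |x_3|<1\}$, and prescribe on $\partial\Omega$ the velocity $\eta\,x_3(1-|x'|^2)(-x_2,x_1,0)$. For small $\eta>0$ the Dirichlet problem has a unique solution $u$ \cite[Chapter IX]{G}. It inherits from the data the invariance under rotations about the axis and under $\mathrm{diag}(1,-1,-1)$. So its azimuthal component vanishes on $\{x_3=0\}$. Reversing the sign of that component, by a reflection in a plane containing the axis, gives a different flow with the same velocity on $\{x_3=0\}$.
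\end{description}
These examples are flows in the sense of Section 2. They are not required to satisfy the outflow condition of \eqref{ns}.
\end{remark}

At an irrational angle, what a single section misses can be supplied on a curve. A point with such an angle exists whenever the angle is not constant along a connected transversal intersection of the section with the wall.

\begin{theorem}\label{onesection}
Let $n=3$, and let a smooth surface $\Sigma$ meet $\Gamma$ at $x_0$ at an angle that is not a rational multiple of $\pi$. Assume that two flows $u,\tilde u$ coincide on $\Sigma\cap\Omega$ near $x_0$, and that one of the following holds.
\begin{description}
\item[i)] $p-\tilde p$ is constant on the curve $\Sigma\cap\Gamma$ near $x_0$.
\item[ii)] $u=\tilde u$ on a $C^1$ arc entering $\Omega$ at $x_0$ and tangent there to neither $\Sigma$ nor $\Gamma$.
\end{description}
Then $u=\tilde u$ in $\Omega$.
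\end{theorem}
\begin{proof}
Otherwise \eqref{leading} holds with $W\not\equiv0$, and $W$ vanishes on both tangent planes. Rotate the axes so that these planes meet along $e_3$. In case i) we get $P(e_3)=0$. In case ii), $W$ vanishes at the initial tangent vector of the arc. Both conclusions contradict Lemma~\ref{wedge}.
\end{proof}

We turn to time dependent flows. We call a function on $(\Omega\cup\Gamma)\times(0,T)$ \emph{analytic in time} if, near each point, it extends to a smooth function of $x$ and of a complex variable $t$ that is holomorphic in $t$.

\begin{theorem}\label{unsteady}
Let $(u,p)$ and $(\tilde u,\tilde p)$ be analytic in time and solve the unsteady Navier-Stokes equations in $\Omega\times(0,T)$, with the same force and with $u=\tilde u=0$ on $\Gamma$. If $u=\tilde u$ on a transversal system of sections during some time interval, then $u=\tilde u$ in $\Omega\times(0,T)$.
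\end{theorem}
\begin{proof}
By analyticity, $w=u-\tilde u$ vanishes on $S$ at all times. Fix $t_0\in(0,T)$, and normalize at $x_0$ simultaneously for all $t$ in a small complex disc $|t-t_0|\le t_1$. Then $(w,q)$ satisfies the system of Lemma~\ref{system} with $F=\rho^2\partial_tw$.

Suppose that $w$ has finite order of vanishing at the origin for some $t$ in the disc, and let $m$ be the least such order. Then $\partial_tw=O(|x|^m)$, so \eqref{leading} holds at a time where this order is attained. Lemma~\ref{corner}, applied to the real and imaginary parts, gives a contradiction. Thus $w$, and with it $q$, vanishes to infinite order at the origin for all $t$ in the disc.

Put $Y_\tau[v]=\|\varrho^{-\tau}(\mu^{3/2}|v|+\mu^{1/2}|\nabla v|)\|_{L^2(D_{1/2})}$. Letting $r\to0$ in Lemma~\ref{system}, we obtain
$$Y_\tau[w(t)]\le\frac C\tau\,Y_{\tau-1}[\partial_tw(t)]+C^\tau.$$
Fix an integer $l>\tau_0$. For $\tau_0\le j\le l$, let $y_j$ be the supremum of $Y_j[w(t)]$ over $|t-t_0|\le t_1(1-j/(2l))$. The number $y_{\tau_0}$ is bounded independently of $l$. For $j>\tau_0$, Cauchy's formula gives
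$$y_j\le\frac{Cl}j\,y_{j-1}+C^j.$$
Since $l^l/l!\le e^l$, iteration yields $y_l\le C_7^l$, with $C_7$ independent of $l$. Letting $l\to\infty$, we see that $w=0$ on $D_{1/2}\cap\{\varrho<1/C_7\}$ for $|t-t_0|\le t_1/2$. By analyticity, $w$ vanishes on this set for all $t\in(0,T)$.

The set of points of $\Omega$ near which $w$ vanishes at all times is therefore open and nonempty. At a limit point in $\Omega$, $w$ and $\nabla q$ vanish to infinite order at all times, and the previous paragraph applies with the interior case of Lemma~\ref{system}. So this set is closed in $\Omega$, and equals $\Omega$.
\end{proof}

\section{Convergence results for the optimal control problem}

We return to \eqref{ns}, with $\Gamma\subset\Gamma_{wall}$. A weak solution is a divergence free field $u\in H^1(\Omega)$, with the prescribed traces on $\Gamma_{in}$ and $\Gamma_{wall}$, such that
$$\nu\int_\Omega\nabla u:\nabla v+\int_\Omega(u\cdot\nabla u)\cdot v=\int_\Omega f\cdot v$$
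for all divergence free $v\in H^1(\Omega)$ vanishing on $\Gamma_{in}\cup\Gamma_{wall}$. Every weak solution is a flow. A large inflow is not known to determine a unique state, so we minimize over the set of pairs
$$\mathcal A_M=\{(u,g)\mid g\in H_0^1(\Gamma_{in}),\ u\mbox{ is a weak solution of \eqref{ns}},\ \|u\|_{H^1(\Omega)}\le M\}.$$
The arbitrary bound $M$ takes the place of the smallness condition of \cite{GST}.

Let $\Omega_{part}$ be a finite union of Lipschitz cross sections, with bounded trace operator $H^1(\Omega)\to L^2(\Omega_{part})$. In \eqref{cost} we take $\beta_1=1$ and $\beta_2=\beta_3=\beta>0$. We denote by $(P_M)$ the problem of minimizing $J$ over $\mathcal A_M$.

\begin{theorem}\label{control}
Assume that $\Omega_{part}$ contains a transversal system of sections. Let $(u^\dagger,g^\dagger)\in\mathcal A_M$, and let the data satisfy $\|u_d-u^\dagger\|_{L^2(\Omega_{part})}\le\delta$.
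\begin{description}
\item[i)] Problem $(P_M)$ has a solution.
\item[ii)] Suppose that $2\delta+\sqrt\beta\,\|g^\dagger\|_{H^1(\Gamma_{in})}\le e^{-L}$, with $L\ge3$. Then, for compact $K\subset\Omega\cup\Gamma$, every solution $(u,g)$ satisfies
$$\|u-u^\dagger\|_{C^2(K)}\le Ce^{-c\sqrt L},\qquad\|u-u^\dagger\|_{L^2(\Omega)}+\|g-g^\dagger\|_{L^2(\Gamma_{in})}\le CL^{-\sigma},$$
with the constants of Theorem~\ref{stable}. In the analytic case of that theorem, $\sqrt L$ may be replaced by $L/\log L$.
\item[iii)] If $\beta\to0$ and $\delta^2/\beta\to0$, then $g\to g^\dagger$ in $H^1_0(\Gamma_{in})$, for any choice of the solutions.
\end{description}
\end{theorem}
\begin{proof}
A minimizing sequence is bounded in $H^1(\Omega)\times H_0^1(\Gamma_{in})$, so a subsequence converges weakly. The traces pass to the limit. So does the convective term, because $H^1(\Omega)$ is compactly embedded in $L^4(\Omega)$. The limit thus belongs to $\mathcal A_M$. It is a minimizer, since $J$ is convex and continuous. This proves i).

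A minimizer satisfies $J(u,g)\le J(u^\dagger,g^\dagger)$, whence
$$\|u-u_d\|_{L^2(\Omega_{part})}^2+\beta\|g\|^2_{H^1(\Gamma_{in})}\le\delta^2+\beta\|g^\dagger\|_{H^1(\Gamma_{in})}^2.$$
It follows that $\|u-u^\dagger\|_{L^2(\Omega_{part})}\le e^{-L}$, and Theorem~\ref{stable} gives ii).

In the limit of iii), the same inequality gives $\limsup\|g\|_{H^1}\le\|g^\dagger\|_{H^1}$, while ii) gives $g\to g^\dagger$ in $L^2(\Gamma_{in})$. Hence $g\to g^\dagger$ weakly in $H_0^1(\Gamma_{in})$, with convergence of the norms, and so strongly.
\end{proof}

\begin{remark}\rm
Three questions are not settled here. We do not know whether \eqref{est1} or \eqref{est3} can be improved to a H\"older estimate. We have not removed the analyticity in time from Theorem~\ref{unsteady}. Finally, we do not decide whether disjoint complete sections, together with the outflow condition, determine a 3D flow of arbitrary size.
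\end{remark}

\begin{thebibliography}{99}

\bibitem{ARRV} G. Alessandrini, L. Rondi, E. Rosset and S. Vessella, The stability for the Cauchy problem for elliptic equations. \emph{Inverse Problems} \textbf{25} (2009), 123004.

\bibitem{ARV} G. Alessandrini, E. Rosset and S. Vessella, Optimal three spheres inequality at the boundary for the Kirchhoff-Love plate's equation with Dirichlet conditions. \emph{Arch. Ration. Mech. Anal.} \textbf{231} (2019), 1455--1486.

\bibitem{ABR} S. Axler, P. Bourdon and W. Ramey, \emph{Harmonic Function Theory}, 2nd ed., Springer, New York, 2001.

\bibitem{BCD} M. Badra, F. Caubet and J. Dard\'e, Stability estimates for Navier-Stokes equations and application to inverse problems. \emph{Discrete Contin. Dyn. Syst. Ser. B} \textbf{21} (2016), 2379--2407.

\bibitem{BPS} E. Bl{\aa}sten, L. P\"aiv\"arinta and J. Sylvester, Corners always scatter. \emph{Comm. Math. Phys.} \textbf{331} (2014), 725--753.

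\bibitem{BEG} M. Boulakia, A.-C. Egloffe and C. Grandmont, Stability estimates for the unique continuation property of the Stokes system and for an inverse boundary coefficient problem. \emph{Inverse Problems} \textbf{29} (2013), 115001.

\bibitem{BC} M. Brelot and G. Choquet, Polyn\^omes harmoniques et polyharmoniques. In \emph{Second colloque sur les \'equations aux d\'eriv\'ees partielles} (Bruxelles, 1954), 45--66.

\bibitem{BH} E. Burman and P. Hansbo, Stabilized nonconforming finite element methods for data assimilation in incompressible flows. \emph{Math. Comp.} \textbf{87} (2018), 1029--1050.

\bibitem{CT} M. Choulli and H. Takase, New quantitative unique continuation result for elliptic equations. arXiv:2411.03545.

\bibitem{DPV} M. D'Elia, M. Perego and A. Veneziani, A variational data assimilation procedure for the incompressible Navier-Stokes equations in hemodynamics. \emph{J. Sci. Comput.} \textbf{52} (2012), 340--359.

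\bibitem{DLW} H. Diao, H. Liu and L. Wang, On generalized Holmgren's principle to the Lam\'e operator with applications to inverse elastic problems. \emph{Calc. Var. Partial Differential Equations} \textbf{59} (2020), 179.

\bibitem{EV} L. Escauriaza and S. Vessella, Optimal three cylinder inequalities for solutions to parabolic equations with Lipschitz leading coefficients. \emph{Contemp. Math.} \textbf{333} (2003), 79--87.

\bibitem{FL} C. Fabre and G. Lebeau, Prolongement unique des solutions de l'\'equation de Stokes. \emph{Comm. Partial Differential Equations} \textbf{21} (1996), 573--596.

\bibitem{G} G. P. Galdi, \emph{An Introduction to the Mathematical Theory of the Navier-Stokes Equations. Steady-State Problems}, 2nd ed., Springer, New York, 2011.

\bibitem{GM} M. Giaquinta and G. Modica, Nonlinear systems of the type of the stationary Navier-Stokes system. \emph{J. Reine Angew. Math.} \textbf{330} (1982), 173--214.

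\bibitem{GST} T. Guerra, A. Sequeira and J. Tiago, Existence of optimal boundary control for the Navier-Stokes equations with mixed boundary conditions. arXiv:1409.6997.

\bibitem{LUW} C.-L. Lin, G. Uhlmann and J.-N. Wang, Optimal three-ball inequalities and quantitative uniqueness for the Stokes system. \emph{Discrete Contin. Dyn. Syst.} \textbf{28} (2010), 1273--1290.

\bibitem{Mof} H. K. Moffatt, Viscous and resistive eddies near a sharp corner. \emph{J. Fluid Mech.} \textbf{18} (1964), 1--18.

\bibitem{Mor} C. B. Morrey, On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations, I and II. \emph{Amer. J. Math.} \textbf{80} (1958), 198--237. See also Chapter 6 of \emph{Multiple Integrals in the Calculus of Variations}, Springer, Berlin, 1966.

\bibitem{NRT} I. Naki\'c, C. Rose and M. Tautenhahn, A quantitative Carleman estimate for second order elliptic operators. \emph{Proc. Roy. Soc. Edinburgh Sect. A} \textbf{149} (2019), 915--938; arXiv:1502.07575.

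\bibitem{OP} A. Osses and J.-P. Puel, Unique continuation property near a corner and its fluid-structure controllability consequences. \emph{ESAIM Control Optim. Calc. Var.} \textbf{15} (2009), 279--294.

\bibitem{TGS} J. Tiago, T. Guerra and A. Sequeira, A velocity tracking approach for the data assimilation problem in blood flow simulations. arXiv:1611.06978.

\end{thebibliography}
\end{document}
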